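\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A short proof of polynomial-time density estimation for Gaussian location mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do and Dao proved that every mixture of \(k\) identity-covariance Gaussians in \(\R^d\) can be learned to total variation error \(\varepsilon\) at cost \(\mathrm{poly}(d,k,1/\varepsilon)\log(1/\delta)\), where \(\delta\) is the failure probability. We give a short, self-contained proof of this theorem, for both the real-number model and the bit model. One spectral procedure reads the coordinates in order and maintains a small space of functions that nearly contains the square roots of the density ratios of all nearby components of nonnegligible weight. Run on differences of observations, it locates the means coarsely. Run again at the coarse locations, it supplies the features for a likelihood fit by stochastic gradient descent. The proof needs no partition into cells, no weight-dependent radii and no resummation of Hermite series.
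\end{abstract}

\section{Introduction}\label{sec:intro}

How much must be known about the components of a Gaussian mixture before convex optimization can finish the job? Suppose that we can sample from \(F=\sum_{i=1}^kw_iN(\mu_i,I_d)\) and want to approximate \(F\) in total variation. The means may be out of reach, because quite different lists of means can give almost the same density. It is enough to know a small linear space that nearly contains the square roots of the component densities. The mixture is then nearly a quadratic form in a basis of that space, and the form can be fitted by likelihood.

The square root of a spherical Gaussian density is a product over coordinates. This suggests building the space one coordinate at a time and cutting its dimension back after each step. We show that one such procedure, put to two uses, proves the polynomial bound of Do and Dao \cite{DD26}.

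\subsection{Main results}\label{sec:results}

\emph{Theorem} (Theorems~\ref{thm:main} and~\ref{thm:bit}). Let the means and weights of \(F\) be arbitrary. With probability at least \(1-\delta\), a sampler whose law is within total variation \(\varepsilon\) of \(F\) can be learned from \(\mathrm{poly}(d,k,1/\varepsilon)\log(1/\delta)\) observations and as many real-number operations. On a Turing machine, \(O(\log(dk/\varepsilon))\) fractional bits of each coordinate suffice. If the reported coordinates have at most \(\beta\) bits, the training time is \(\mathrm{poly}(d,k,1/\varepsilon,\beta)\log(1/\delta)\).

This is the learning theorem of \cite{DD26}, stated there as Theorem~B and as Theorems~9.1 and~10.2. Our contribution is the proof, which uses no result of that paper. Their results on optimal recovery from exact moments concern a separate question, which we do not treat.

\subsection{Comparison with the earlier proof}\label{sec:comparison}

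To our knowledge, \cite{DD26} contains the only earlier proof. It finds points called anchors near the means, splits the data into cells around the anchors, and estimates the Hermite expansion of each cell. Two difficulties shape that argument. Distant components leak into a cell and spoil the truncated expansion, which is repaired by a conformal taper. Also, components that are too light to be covered must be absent from the entire fitting batch, although covering lighter components makes the batch larger. This is resolved by a hierarchy of covers with weight-dependent radii and a leakage profile for every cell.

Neither difficulty arises here. In the coordinate sweep (Theorem~\ref{thm:sweep}) a distant component uses up one dimension and does no other harm, so every anchor can work with the whole mixture. In the likelihood fit (Lemma~\ref{lem:fit}) the uncovered mass is multiplied only by a logarithm, so one cover with one radius is enough.

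The sweep also shortens the construction of the cover. A long vector has either one large coordinate or an initial segment of moderate length, and the sweep handles all initial segments in one pass. This replaces the scales, the norm gate and the complex noise in the pair test of \cite{DD26}. Finally, we bound the expected loss, so mixing independent runs gives the logarithmic dependence on \(\delta\). Figure~\ref{fig:roadmap} shows the whole argument.

\begin{figure}[ht]
\centering\small
\[
\begin{array}{ccccc}
\fbox{Theorem~\ref{thm:sweep}: sweep}&\to&\fbox{Lemma~\ref{lem:pair}: pair test}&\to&\fbox{Theorem~\ref{thm:cover}: cover}\\[.6ex]
&\searrow&&\swarrow&\\[.6ex]
&&\fbox{Proposition~\ref{prop:features}: features}&&\\[.6ex]
&&\downarrow&&\\[.6ex]
\fbox{Lemma~\ref{lem:fit}: likelihood fit}&\to&\fbox{Theorem~\ref{thm:main}: learner}&\to&\fbox{Theorem~\ref{thm:bit}: bits}
\end{array}
\]
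\caption{The sweep is used first to find anchors and then to build features at them.}\label{fig:roadmap}
\end{figure}

\subsection{Relation to earlier work}\label{sec:related}

Before \cite{DD26}, the unrestricted problem was known to be solvable in quasi-polynomial time \cite{DK20}. Polynomial time was known for means in a ball of radius \(O(\sqrt{\log k})\) \cite{DK24}.

Li and Liu \cite{LL22} learned nested low-dimensional subspaces by repeated spectral truncation and used them in a pair test on the difference mixture. Diakonikolas and Kane \cite{DK24} developed the recursion into a general method. In those papers and in \cite{DD26}, each step raises the order of a moment tensor. Each of our steps adds a coordinate. The result is a tensor train \cite{Ose11}, built in the sequential manner familiar from tomography of matrix product states \cite{CPF10}. Cao, Qi and Wang \cite{CQW26} store Hermite polynomials in trains indexed by coordinates, within a recursion on the degree, to learn mixtures of regressions.

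We take several devices from \cite{DD26}. The most important is to split an observation into two conditionally independent views, as in data fission \cite{LDWR}, and to clip their features separately, which preserves the rank of the cross moment. They use this clipping in the pair test, and we use it for the fit as well. We also follow them in forming anchors as averages of accepted neighbors, in diagonalizing by Jacobi rotations, and in adding uniform jitter to rounded inputs.

The final step is closest to the work of Chen and Kalavasis \cite{CK26}. They approximate the square root of each density ratio by a polynomial around a coarse reference Gaussian, write the mixture as a positive semidefinite form, and maximize a likelihood. Squared polynomial densities go back at least to \cite{GN87}. The method of \cite{CK26} allows general covariances. It uses all Hermite polynomials up to a given degree, and its bound for identity covariances is quasi-polynomial. We use the same representation with \(k\) learned functions per reference, and analyze the fit by the standard regret bound for online gradient descent \cite{Zin03}.

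\section{Statistical model and preliminaries}\label{sec:model}

\subsection{Learning protocol}\label{sec:protocol}

The learner receives \(d\), \(k\), numbers \(\varepsilon,\delta\in(0,1/2)\) and independent draws from \(F\). The \emph{label} of a draw is the unobserved index of its component. The output is a sampler, and the loss is \(\TV(H,F)=\frac12\int|H-F|\), where \(H\) is the law of the sampler given everything that happened in training. We use the same symbol for a law and its density.

The \emph{real-number machine} is that of \cite{DD26}. At unit cost it can copy and compare real numbers, perform arithmetic, take square roots, and draw standard Gaussian or uniform variables. It has no primitive for exponentials, logarithms or eigenvectors. Our algorithms therefore allow small numerical errors, which Sections~\ref{sec:main} and~\ref{sec:bit} will use.

\subsection{Notation}\label{sec:notation}

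Write \(\gamma_\nu=N(\nu,I)\) in the dimension of \(\nu\), and \(\gamma=\gamma_0\). The Euclidean and Frobenius norms are \(|\cdot|\), and the Lebesgue norms are \(\|\cdot\|_1\) and \(\|\cdot\|_2\). The symbols \(\|\cdot\|\) and \(\dist\) refer to \(L^2(\gamma)\). The \emph{prefixes} of a vector \(y\) are \(y_{\le j}=(y_1,\dots,y_j)\). Logarithms are natural unless a base is shown, and \(C\) denotes an absolute constant that may change between occurrences.

An \emph{orthonormal system of size \(D\)} is a map \(\phi\colon\R^j\to\R^D\) whose coordinate functions are orthonormal in \(L^2(\gamma)\). Their span is \(\spn\phi\). The orthonormal Hermite polynomials on the line are \(h_0,h_1,\dots\). \emph{Clipping} at level \(\tau\) is the map \([v]_\tau=v\min(1,\tau/|v|)\), with \([0]_\tau=0\).

\subsection{Square roots and thinning}\label{sec:roots}

The functions we want to capture are
\[
u_\nu(y)=\sqrt{\gamma_\nu(y)/\gamma(y)}=\exp\big(\langle\nu,y\rangle/2-|\nu|^2/4\big)=\prod_ju_{\nu_j}(y_j).
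\]
Completing the square gives
\begin{equation}\label{eq:root}
\|u_\nu\|=1,\qquad u_\nu\gamma=e^{-|\nu|^2/8}\gamma_{\nu/2},\qquad\int u_\nu^4\,d\gamma=e^{|\nu|^2}.
\end{equation}

\begin{lemma}[two tail bounds]\label{lem:tails}
For \(t\in\R\), \(m\ge1\), \(\tau>0\) and every orthonormal system \(\phi\) of size \(D\),
\begin{align}
\dist\big(u_t,\spn(h_0,\dots,h_{m-1})\big)^2&\le t^2/(4m),\label{eq:hermite}\\
\big\|u_\nu\mathbf1_{\{|\phi|>\tau\}}\big\|&\le\big(e^{|\nu|^2}D/\tau^2\big)^{1/4}.\label{eq:clip}
\end{align}
\end{lemma}

\begin{proof}
The Hermite generating function gives \(u_t=e^{-t^2/8}\sum_l(t/2)^lh_l/\sqrt{l!}\). The squared coefficients form a Poisson law of mean \(t^2/4\), so \eqref{eq:hermite} is Markov's inequality. Since \(\int|\phi|^2d\gamma=D\), we also have \(\gamma(|\phi|>\tau)\le D/\tau^2\). Cauchy--Schwarz and \eqref{eq:root} now give \eqref{eq:clip}.
\end{proof}

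By \eqref{eq:root}, an inner product with \(u_\nu\) is a multiple of an expectation under \(\gamma_{\nu/2}\). One observation \(X\sim\gamma_\nu\) yields two independent draws from that law. Take independent \(\xi_0,\xi_1,\xi_2\sim\gamma\) and form the \emph{views}
\begin{equation}\label{eq:views}
Y=\frac{X+\xi_0}2+\frac{\xi_1}{\sqrt2},\qquad Y'=\frac{X-\xi_0}2+\frac{\xi_2}{\sqrt2}.
\end{equation}
They are jointly Gaussian, each with mean \(\nu/2\) and covariance \(I\), and their cross-covariance is \(I/4-I/4=0\). When \(X\) comes from a mixture, the views are thus independent given the label.

\section{The coordinate sweep}\label{sec:sweep}

In this section the data come from an arbitrary mixture \(\sum_{i\le\kappa}p_i\gamma_{\nu^i}\) on \(\R^d\). A single integer \(B\ge\max(d,\kappa,4)\) controls the accuracy, the confidence and the range of the procedure. Algorithm~\ref{alg:sweep} multiplies the current functions by Hermite polynomials in the next coordinate, and keeps the \(\kappa\) combinations with the largest cross moment between the two views.

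\begin{algorithm}[ht]
\caption{\textsc{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\Require Integers \(\kappa\) and \(B\), and a sample oracle
\State \(f_0\gets1\)
\For{\(j=1,\dots,d\)}
\State \(\phi_j(y_{\le j})\gets f_{j-1}(y_{\le j-1})\otimes\big(h_l(y_j)\big)_{0\le l<B^7}\) and \(\psi_j\gets[\phi_j]_{B^{11}}\)
\State Draw \(B^{62}\) fresh observations and form their views \eqref{eq:views}.
\State \(\hat G_j\gets\) the symmetric part of the average of \(\psi_j(Y_{\le j})\psi_j(Y'_{\le j})^\top\)
\State Take any symmetric matrix \(A_j\) with \(|A_j-\hat G_j|\le B^{-8}\).
\State \(U_j\gets\) a matrix of orthonormal eigenvectors for the \(\kappa\) largest eigenvalues of \(A_j\)
\State \(f_j\gets U_j^\top\phi_j\)
\EndFor
\State \Return \(f_1,\dots,f_d\), stored as \(U_1,\dots,U_d\)
\end{algorithmic}
\end{algorithm}

By induction, on every run \(\phi_j\) is an orthonormal system of size at most \(B^8\), and \(f_j\) is one of size \(\kappa\). The recursion evaluates \(f_1,\dots,f_d\) at a point in \(\mathrm{poly}(B)\) operations.

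\begin{theorem}[capture of all short prefixes]\label{thm:sweep}
With probability at least \(1-1/B\),
\[
\dist\big(u_{\nu^i_{\le j}},\spn f_j\big)\le1/B
\qquad\text{for all }i,j\text{ with }p_i\ge1/B\text{ and }|\nu^i_{\le j}|^2\le\log B.
\]
\end{theorem}

\begin{proof}
\emph{One spectral step.} Fix \(j\), condition on the earlier steps, and let \(b_i\) be the mean of \(\psi_j(Y_{\le j})\) given label \(i\). Given the label the views are independent and identically distributed, so
\[
G:=\E[\hat G_j]=\sum_ip_ib_ib_i^\top.
\]
This matrix is positive semidefinite of rank at most \(\kappa\), wherever the means lie. Each term averaged in \(\hat G_j\) has norm at most \(B^{22}\), so \(\E|\hat G_j-G|^2\le B^{44-62}\). Hence \(|A_j-G|\le2B^{-8}\) except with probability \(B^{-2}\). With probability at least \(1-1/B\) this holds at all \(d\) steps, and we assume that it does.

By Weyl's inequality, the discarded eigenvalues of \(A_j\) are at most \(2B^{-8}\). A unit vector \(z\) orthogonal to the columns of \(U_j\) therefore satisfies \(p_i\langle z,b_i\rangle^2\le z^\top Gz\le4B^{-8}\le B^{-7}\). Thus
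\begin{equation}\label{eq:capture}
|(I-U_jU_j^\top)b_i|\le B^{-3}\qquad\text{whenever }p_i\ge1/B.
\end{equation}

\emph{The errors add.} Fix \(i\) with \(p_i\ge1/B\), and let \(e_j\) be the distance in the statement, with \(e_0=0\). Suppose that \(\nu=\nu^i_{\le j}\) has \(|\nu|^2\le\log B\). Put \(c=\int u_\nu\phi_j\,d\gamma\), so that \(\langle c,\phi_j\rangle\) is the orthogonal projection of \(u_\nu\) onto \(\spn\phi_j\). The function \(u_\nu\) is the tensor product of the unit vectors \(u_{\nu_{\le j-1}}\) and \(u_{\nu_j}\). Projecting each factor and using \eqref{eq:hermite} gives
\[
\|u_\nu-\langle c,\phi_j\rangle\|\le e_{j-1}+B^{-3}.
\]
Write \(\psi_j=\chi\phi_j\), where the scalar function \(1-\chi\) lies in \([0,1]\) and vanishes unless \(|\phi_j|>B^{11}\). By \eqref{eq:root}, \(e^{-|\nu|^2/8}b_i=\int\chi u_\nu\phi_j\,d\gamma\). Bessel's inequality and \eqref{eq:clip} give
\[
\big|c-e^{-|\nu|^2/8}b_i\big|\le\|(1-\chi)u_\nu\|\le(B\cdot B^8/B^{22})^{1/4}\le B^{-3}.
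\]
With \eqref{eq:capture}, this shows that \(|(I-U_jU_j^\top)c|\le2B^{-3}\). That norm is the distance from \(\langle c,\phi_j\rangle\) to \(\spn f_j\), so \(e_j\le e_{j-1}+3B^{-3}\). The earlier prefixes are no longer than \(\nu\) and obey the same recursion. Hence \(e_j\le3dB^{-3}\le1/B\).
\end{proof}

We say that the sweep \emph{succeeds} when the conclusion of the theorem holds. Clipping may distort \(b_i\) arbitrarily for a distant component. The proof needs only that this component adds a positive semidefinite term of rank at most one to \(G\).

\section{Covers without separation}\label{sec:cover}

The sweep captures components within distance \(\sqrt{\log B}\) of the origin. We now find anchors that come this close to the means carrying almost all the weight. From here on \(n\ge4dk\) is a power of two, and
\[
L=\sqrt{\log n}\ge1,\qquad B=n^{256},\qquad\text{so that}\qquad\sqrt{\log B}=16L.
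\]

\subsection{A pair test from prefixes}\label{sec:pair}

For independent \(X,X'\sim F\), the difference \((X-X')/\sqrt2\) is a mixture of the \(k^2\) laws \(\gamma_{\nu^{il}}\) with weights \(w_iw_l\), where \(\nu^{il}=(\mu_i-\mu_l)/\sqrt2\). Run the sweep on this mixture with \(\kappa=k^2\), and define the score
\[
\sigma(y)=\max_{1\le j\le d}\max\Big\{\frac{|y_j|}{3L},\ \frac{|f_j(y_{\le j})|}{n^3}\Big\}.
\]

\begin{lemma}[pair test]\label{lem:pair}
We always have \(\gamma(\sigma>1)\le n^{-3}\). If the sweep succeeds, then \(\gamma_\nu(\sigma\le2)\le n^{-3}\) for every \(\nu=\nu^{il}\) with \(w_iw_l\ge1/B\) and \(|\nu|>9L\).
\end{lemma}

\begin{proof}
The Gaussian tail bound and \(\int|f_j|^2d\gamma=k^2\) give \(\gamma(\sigma>1)\le2dn^{-9/2}+dk^2n^{-6}\le n^{-3}\).

For the second claim, let \(j\) be the first index with \(|\nu_{\le j}|>9L\). If \(|\nu_j|>9L\), then \(\gamma_\nu(|y_j|\le6L)\le n^{-9/2}\) and we are done. Otherwise \(81L^2<|\nu_{\le j}|^2\le162L^2\le\log B\). By Theorem~\ref{thm:sweep}, the unit vector \(u=u_{\nu_{\le j}}\) is within \(1/B\) of its projection \(\langle c,f_j\rangle\), and \(|c|\le1\). On the set \(S=\{|f_j|\le2n^3\}\) this projection is at most \(2n^3\). Therefore, by Cauchy--Schwarz and \eqref{eq:root},
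\[
\gamma_\nu(\sigma\le2)\le\int_Su^2\,d\gamma\le2n^3\int u\,d\gamma+\frac1B\le2n^{3-81/8}+\frac1B\le n^{-3}.\qedhere
\]
\end{proof}

\subsection{Anchors at one radius}\label{sec:anchors}

Draw fresh observations \(X_1,\dots,X_n\) from \(F\). Call \(t\) a \emph{neighbor} of \(s\) if \(t=s\) or if \(\sigma((X_s-X_t)/\sqrt2)\le1\). Other pairs with score at most \(2\) may be declared neighbors or not, in any way, and the remaining pairs are not neighbors. The \emph{anchor} \(a_s\) is any point within distance \(1/4\) of the average of \(X_t\) over the neighbors \(t\) of \(s\).

\begin{theorem}[cover]\label{thm:cover}
Let \(W\) be the total weight of the components whose means have no anchor within distance \(16L\). Then \(\E[W]\le(dk+5)/n\).
\end{theorem}

\begin{proof}
Write \(X_s=\mu_{i(s)}+Z_s\) with \(Z_s\sim\gamma\). Except with probability \(1/B+kn^{-2}\le2/n\), the sweep succeeds and all \(n\) labels have weight at least \(n^{-3}\). Condition on such a sweep and such labels, and apply Lemma~\ref{lem:pair} to the fewer than \(n^2\) ordered pairs. Outside a further event of probability \(1/n\), indices with equal labels are neighbors, and the means of any two neighbors are within \(9\sqrt2L\) of each other.

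The neighbor sets depend on the noise, so we bound the average noise over all large sets at once. For a fixed set of \(m\ge d\) indices, the average of the \(Z_t\) has the law of \(\xi/\sqrt m\) with \(\xi\sim\gamma\). Since \(\E[e^{|\xi|^2/4}]=2^{d/2}\), its norm exceeds \(3L\) with probability at most \(2^{d/2}n^{-9m/4}\le n^{-2m}\). There are at most \(n^m\) such sets. Hence all averages over at least \(d\) indices have norm at most \(3L\), except with probability \(\sum_{m\ge1}n^{-m}\le2/n\).

Outside these events, of total probability at most \(5/n\), suppose that the label \(i=i(s)\) occurs at least \(d\) times. Then \(s\) has at least \(d\) neighbors, and
\[
|a_s-\mu_i|\le9\sqrt2L+3L+1/4\le16L.
\]
It remains to bound the expected weight of the labels that occur fewer than \(d\) times. This is the probability that the label of one more draw occurs at most \(d\) times among all \(n+1\) draws. At most \(dk\) of the draws have this property, so by symmetry the probability is at most \(dk/(n+1)\).
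\end{proof}

\section{The likelihood fit}\label{sec:fit}

\subsection{Features from anchors}\label{sec:features}

Condition on the anchors. For each \(s\), run the sweep with \(\kappa=k\) on fresh observations translated by \(-a_s\), and let \(f^s\) be its last output \(f_d\). Define the proposal density \(g\) and the feature map \(\Phi\colon\R^d\to\R^{nk^2}\) by
\[
g=\frac1n\sum_{s=1}^n\gamma_{a_s},\qquad v_s(x)=\big[f^s(x-a_s)\big]_{B^3},\qquad
\Phi=\Big(\frac{\gamma_{a_s}}g\,v_sv_s^\top\Big)_{s\le n}.
\]
Since \(\sum_s\gamma_{a_s}/g=n\), we have \(|\Phi|\le K:=nB^6\) everywhere. Call \(\theta_*\) a \emph{comparator} if \(|\theta_*|\le1\) and \(\langle\theta_*,\Phi\rangle\ge0\) everywhere. Its \emph{error} is \(\|\langle\theta_*,\Phi\rangle g-F\|_1\).

\begin{proposition}[a good comparator]\label{prop:features}
If all \(n\) sweeps succeed, there is a comparator with error at most \(W+(k+4)/B\).
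\end{proposition}

\begin{proof}
Discard the components with weight below \(1/B\) or with no anchor within \(16L\). Their total weight is at most \(W+k/B\). For each remaining \(i\), choose an anchor \(a_s\) within \(16L\) of \(\mu_i\), and put \(s(i)=s\) and \(u=u_{\mu_i-a_s}\). Theorem~\ref{thm:sweep} gives \(c_i\) with \(|c_i|\le1\) and \(\|u-\langle c_i,f^s\rangle\|\le1/B\). Write \([f^s]_{B^3}=\chi f^s\) and \(\tilde u=\chi\langle c_i,f^s\rangle\). By \eqref{eq:clip},
\[
\|u-\tilde u\|\le\|(1-\chi)u\|+1/B\le(Bk/B^6)^{1/4}+1/B\le2/B.
\]
Translating by \(a_s\) and applying Cauchy--Schwarz gives
\[
\big\|\gamma_{\mu_i}-\gamma_{a_s}\langle c_i,v_s\rangle^2\big\|_1=\int|u^2-\tilde u^2|\,d\gamma\le\|u-\tilde u\|\,\|u+\tilde u\|\le4/B.
\]
Let the \(s\)th block of \(\theta_*\) be \(\sum_{i:s(i)=s}w_ic_ic_i^\top\). Then \(|\theta_*|\le1\), and \(\langle\theta_*,\Phi\rangle g=\sum_iw_i\gamma_{a_{s(i)}}\langle c_i,v_{s(i)}\rangle^2\) is nonnegative and has the stated error.
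\end{proof}

\subsection{Stochastic gradient descent}\label{sec:sgd}

For any vector \(\theta\), put \(\rho_\theta=1/K+\langle\theta,\Phi\rangle_+\), and let \(H_\theta\) be the probability density proportional to \(\rho_\theta g\). Algorithm~\ref{alg:fit} seeks a small value of the loss \(\int\rho_\theta g-\int F\log\rho_\theta\). The first term takes the place of a normalizing constant, so the iteration needs no constraint and no projection.

\begin{algorithm}[ht]
\caption{\textsc{Fit}}\label{alg:fit}
\begin{algorithmic}[1]
\State Set \(\theta\gets0\) and draw \(T\) uniformly from \(\{0,\dots,K^6-1\}\).
\For{\(T\) steps}
\State Draw fresh \(X\sim F\) and \(Z\sim g\).
\State \(\zeta\gets\mathbf1_{\{\langle\theta,\Phi(Z)\rangle>0\}}\Phi(Z)-\Phi(X)/\rho_\theta(X)\)
\State \(\theta\gets\theta-K^{-5}\zeta\)
\EndFor
\State \Return \(\theta\)
\end{algorithmic}
\end{algorithm}

\begin{lemma}[likelihood fit]\label{lem:fit}
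The output of Algorithm~\ref{alg:fit} always satisfies \(1/K\le\rho_\theta\le3K^4\). If there is a comparator with error at most \(\Delta\), then
\[
\E\big[\TV(H_\theta,F)^2\big]\le C(\Delta+1/K)\log K.
\]
Both claims persist if each \(\zeta\) is perturbed by a vector of norm at most \(K^{-4}\), and the indicator is given either value when \(|\langle\theta,\Phi(Z)\rangle|\le1/K\).
\end{lemma}

\begin{proof}
For the analysis, run all \(K^6\) steps, with iterates \(\theta_t\) and directions \(\zeta_t\). We have \(|\zeta_t|\le K+K^2+K^{-4}\le2K^2\). Hence \(|\theta_t|\le2K^3\), which gives the bounds on \(\rho_\theta\). Let \(\theta_*\) be the comparator and \(\rho_*=\rho_{\theta_*}\), so that \(\|\rho_*g-F\|_1\le\Delta+1/K\). Expanding \(|\theta_{t+1}-\theta_*|^2\) and summing over \(t\) gives
\begin{equation}\label{eq:regret}
\frac1{K^6}\sum_{t<K^6}\langle\zeta_t,\theta_t-\theta_*\rangle\le\frac{|\theta_*|^2}{2K}+\frac{(2K^2)^2}{2K^5}\le\frac3K.
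\end{equation}

For real \(z\) and \(z_*\ge0\),
\[
z_+-z_*\le\mathbf1_{\{z>0\}}(z-z_*),\qquad\log\frac{1/K+z_*}{1/K+z_+}\le\frac{z_*-z}{1/K+z_+}.
\]
Apply these with \(z=\langle\theta,\Phi\rangle\) and \(z_*=\langle\theta_*,\Phi\rangle\), the first at \(Z\) and the second at \(X\). At every step we obtain
\begin{equation}\label{eq:step}
\rho_\theta(Z)-\rho_*(Z)+\log\frac{\rho_*(X)}{\rho_\theta(X)}\le\langle\zeta,\theta-\theta_*\rangle+\frac4K.
\end{equation}
The last term pays for the permitted errors: \(1/K\) for the indicator, and \(K^{-4}|\theta-\theta_*|\le3/K\) for the perturbation.

Given \(\theta\), the left side of \eqref{eq:step} has mean \(\int(\rho_\theta-\rho_*)g+\int F\log(\rho_*/\rho_\theta)\). The logarithm has absolute value at most \(\log(3K^5)\). Replacing \(F\) by \(\rho_*g\) therefore changes the mean by at most \((\Delta+1/K)\log(3K^5)\). After the replacement, use the inequality \(a-b+b\log(b/a)\ge(\sqrt a-\sqrt b)^2\), which is \(\log x\ge1-1/x\) at \(x=\sqrt{b/a}\). Averaging over the steps and using \eqref{eq:regret}, we find that the output satisfies
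\[
\E\big\|\sqrt{\rho_\theta g}-\sqrt{\rho_*g}\big\|_2^2\le7/K+(\Delta+1/K)\log(3K^5).
\]
Also \(\|\sqrt{\rho_*g}-\sqrt F\|_2^2\le\|\rho_*g-F\|_1\le\Delta+1/K\). It remains to check that \(\TV(H_\theta,F)\le\|\sqrt{\rho_\theta g}-\sqrt F\|_2\). With \(\alpha=\int\sqrt{H_\theta F}\), Cauchy--Schwarz gives
\[
\TV(H_\theta,F)\le\tfrac12\big\|\sqrt{H_\theta}-\sqrt F\big\|_2\big\|\sqrt{H_\theta}+\sqrt F\big\|_2=\sqrt{1-\alpha^2}.
\]
The right side is the distance from \(\sqrt F\) to the line spanned by \(\sqrt{H_\theta}\), and that line contains \(\sqrt{\rho_\theta g}\).
\end{proof}

The feature bound \(K\) is a large power of \(n\), whereas the uncovered weight is only of order \(dk/n\). The argument closes because \(\Delta\) is multiplied by \(\log K\) and by no power of \(K\).

\section{Density estimation in the real-number model}\label{sec:main}

\begin{theorem}[density estimation without separation]\label{thm:main}
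There is a real-number algorithm with the following guarantee for every \(F=\sum_{i\le k}w_iN(\mu_i,I_d)\) and all \(\varepsilon,\delta\in(0,1/2)\). On every run it takes \(\mathrm{poly}(d,k,1/\varepsilon)\log(1/\delta)\) observations and operations. With probability at least \(1-\delta\), the law \(\bar H\) of the sampler it returns satisfies \(\TV(\bar H,F)\le\varepsilon\). A draw from the sampler always takes \(\mathrm{poly}(d,k,1/\varepsilon,\log(1/\delta))\) operations.
\end{theorem}

\begin{proof}
\emph{Base learner.} Let \(n\) be the least power of two above \(C_0(dk/\varepsilon)^3\), where \(C_0\ge4\) is a large absolute constant. Construct the anchors of Section~\ref{sec:anchors} and the features of Section~\ref{sec:features}, and run Algorithm~\ref{alg:fit}. The base sampler proposes \(Z\sim g\) and accepts with probability \(\rho_\theta(Z)/(3K^4)\), computed to within \(K^{-7}\). If \(K^6\) proposals are rejected, it returns the last one. Call its law \(H\).

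With exact acceptance probabilities, an accepted proposal has law \(H_\theta\). Each trial then succeeds with probability at least \(1/(3K^5)\), so all trials fail with probability at most \(e^{-K/3}\le3/K\). The numerical error alters some decision with probability at most \(1/K\). Thus \(\TV(H,H_\theta)\le4/K\).

Proposition~\ref{prop:features} applies except with probability \(n/B\), and in the exceptional case \(\theta_*=0\) is a comparator with error one. By Theorem~\ref{thm:cover}, the comparator error has mean at most \((dk+6)/n\). Since \(K=n^{1537}\), Lemma~\ref{lem:fit} and Jensen's inequality give
\begin{equation}\label{eq:base}
\E[\TV(H,F)]\le C\sqrt{\frac{dk\log n}n}\le\frac\varepsilon4.
\end{equation}
The last inequality holds for large \(C_0\) because \(\log n\le3n^{1/3}\).

\emph{Confidence.} Let \(J\) be the least power of two above \(2\varepsilon^{-2}\lceil\log_2(1/\delta)\rceil\). Train \(J\) independent base samplers \(H_1,\dots,H_J\), and let \(\bar H\) be their uniform mixture. By convexity, \(\TV(\bar H,F)\) is at most the average of the \(J\) losses. These are independent, lie in \([0,1]\) and have mean at most \(\varepsilon/2\). By Hoeffding's inequality, their average exceeds \(\varepsilon\) with probability at most \(e^{-J\varepsilon^2/2}\le\delta\).

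\emph{Operation count.} All loops and arrays in a base run have size at most \(\mathrm{poly}(n)\). The integer parameters are found by doubling. Three steps need more than the machine's primitives, and each can be carried out within the tolerance allowed for it.

The first is the computation of eigenvectors. For a symmetric \(D\times D\) matrix, the Jacobi rotation at a largest off-diagonal entry is computed by arithmetic and square roots. It multiplies the squared Frobenius norm of the off-diagonal part by at most \(1-2/(D(D-1))\) \cite[Section~8.5]{GVL13}, and hence the norm by at most \(1-D^{-2}\). Here \(D\le B^8\) and \(|\hat G_j|\le B^{22}\), so \(O(D^2\log B)\) rotations bring this norm below \(B^{-8}\). Deleting the off-diagonal part and rotating back gives an admissible \(A_j\) whose eigenvectors are known exactly.

The second is the logarithm in \(L\). Replacing \(\log n\) by \(0.7\log_2n\) changes \(\sigma\) by less than one percent. Comparing the computed score with \(3/2\) is then an admissible rule for neighbors.

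The third is the Gaussian ratio in \(\Phi\). With \(z_s=\frac12|x-a_s|^2-\frac12\min_t|x-a_t|^2\), we have \(\gamma_{a_s}(x)/g(x)=ne^{-z_s}/\sum_te^{-z_t}\), and the denominator is at least one. For all \(z\ge0\) and integers \(M\ge1\), there is the elementary bound \(|e^{-z}-(1-z/M)_+^M|\le1/M\). So \(\Phi(x)\) can be computed to any inverse-polynomial accuracy at polynomial cost, uniformly in \(x\). Since \(|\theta|\le2K^3\) and \(\rho_\theta\ge1/K\), this meets the tolerances of Lemma~\ref{lem:fit} and of the sampler.
\end{proof}

\begin{remark}[size of the exponent]\label{rem:exponent}
A base run draws at most \((n+2)dB^{62}+n+K^6\le B^{63}\) observations. The learner therefore uses \(O((dk/\varepsilon)^{50000}\log(1/\delta))\) observations. The exponent given in \cite[Remark~9.2]{DD26} exceeds \(10^{11}\). Neither value is optimized, and neither is practical.
\end{remark}

\section{The bit model}\label{sec:bit}

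The same learner runs on a Turing machine. Its discontinuous steps already have tolerances, so the statistical analysis does not change. We round \(\varepsilon\) and \(\delta\) down to powers of two. Observations are reported in binary, and \(\beta\) is the greatest length of a reported coordinate.

\begin{theorem}[learning from rounded observations]\label{thm:bit}
A randomized Turing machine achieves the accuracy and confidence of Theorem~\ref{thm:main} from \(\mathrm{poly}(d,k,1/\varepsilon)\log(1/\delta)\) observations rounded to \(O(\log(dk/\varepsilon))\) fractional bits. Its training time and output length are at most \(\mathrm{poly}(d,k,1/\varepsilon,\beta)\log(1/\delta)\). The output program defines a law with a density. It produces a draw from this law to any coordinate precision \(2^{-p}\) in expected time \(\mathrm{poly}(d,k,1/\varepsilon,\beta,\log(1/\delta),p)\).
\end{theorem}

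\begin{proof}
We implement one base run and add at most \(2/n\le\varepsilon/4\) to the expected loss \eqref{eq:base}. The confidence step then applies unchanged.

\emph{Random reals.} Take the rounding mesh \(h=B^{-64}\), which has \(O(\log(dk/\varepsilon))\) fractional bits. Replace each report by a uniform point of its rounding cell, whose digits are generated on demand. The density of this point is obtained by averaging \(F\) over intervals of length \(h\) in each coordinate in turn. Each averaging is an \(L^1\) contraction and moves \(F\) by at most \(h\|\partial_jF\|_1\le h\). The at most \(B^{63}\) points of a base run are therefore jointly within total variation \(B^{63}dh\le1/n\) of exact observations. At this cost in expected loss, we analyze them as exact.

Represent a standard Gaussian as \(\sqrt{-2\log V}\cos(2\pi V')\) \cite{BM58}, where the digits of the independent uniform variables \(V,V'\) are also generated on demand. Computing \(p\) bits takes time \(\mathrm{poly}(p,\log(1/V))\). If some \(V\) used in training is below \(2^{-B}\), abandon the base run and return a sampler for \(\gamma\). A run uses at most \(B^{64}\) scalar Gaussians, so this has probability at most \(B^{64}2^{-B}\le1/n\). Otherwise every random real in training has absolute value at most \(2^{O(\beta+\log B)}\) and is available to \(p\) bits in time \(\mathrm{poly}(B,\beta,p)\).

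\emph{Evaluation.} The value \(f_j(y)\) is a product of at most \(d\) matrices. Their entries are linear in the entries of \(U_1,\dots,U_j\) and are polynomials of degree below \(B^7\) in a coordinate of \(y\). On \(|y|\le2^b\) this value is thus Lipschitz, jointly in \(y\) and in those entries, with constant \(2^{\mathrm{poly}(B,b)}\). Clipping and the map \(z\mapsto e^{-z}\) on \(z\ge0\) are \(1\)-Lipschitz. Consequently \(\psi_j\), \(\sigma\) and \(\Phi\) can be evaluated to \(p\) bits in time \(\mathrm{poly}(B,\beta,b,p)\), provided that the matrices \(U_j\) found so far can be computed to any precision in polynomial time.

\emph{Stored numbers.} We keep each \(U_j\) exactly orthonormal. Let \(O\) be the product of the Jacobi rotations performed so far at step \(j\). Compute a symmetric dyadic matrix within \(B^{-25}\) of \(O^\top\hat G_jO\), and multiply \(O\) by the exact Jacobi rotation of this dyadic matrix. The rotation is stored as a pivot position and three entries of \(O(\log B)\) bits, from which it can be computed to any precision. If \(\omega\) is the off-diagonal norm of \(O^\top\hat G_jO\), the next value is at most \((1-D^{-2})\omega+2B^{-25}\). Since \(D\le B^8\), after \(O(D^2\log B)\) rotations we have \(\omega\le3B^{-9}\). Let \(\Lambda\) be the diagonal part of one last dyadic approximation. Then \(A_j=O\Lambda O^\top\) is within \(4B^{-9}\le B^{-8}\) of \(\hat G_j\), and sorting the diagonal of \(\Lambda\) selects \(U_j\) among the columns of \(O\).

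To decide neighbors, compute \(\sigma\) to within \(1/4\) and compare it with \(3/2\). Round each anchor to a dyadic point with \(O(\beta+\log B)\) bits per coordinate, as Section~\ref{sec:anchors} permits. Round each \(\zeta\) to a fixed dyadic grid within the tolerance of Lemma~\ref{lem:fit}. The entries of \(\theta\) then have \(O(\log B)\) bits throughout. A base run therefore takes time \(\mathrm{poly}(B,\beta)\).

\emph{Sampling.} A proposal is a dyadic anchor plus an exact Gaussian vector, represented as above. Approximate its acceptance probability to within \(K^{-7}\) by a dyadic number in \([0,1]\), and decide with fair bits. These decisions do not depend on the requested precision \(p\). The output is one of at most \(K^6\) exact proposals, so its law has a density, and its digits can be computed on demand. The time is polynomial in \(B\), \(\beta\), \(J\), \(p\) and the variables \(\log(1/V)\). The latter are standard exponential variables, so the expected time is polynomial as claimed.
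\end{proof}

\section{Conclusion}\label{sec:conclusion}

The polynomial bound rests on two properties of spherical Gaussians. Their square roots factor over coordinates, and one observation splits into two independent views of the same component. Together these give a sweep whose errors add and which tolerates distant components. The intermediate outputs of the sweep give the cover, and its final outputs reduce the fit to gradient descent. The learner is improper and its exponent is large. The argument does not give a practical running time or a hypothesis with only \(k\) Gaussian components.

\end{document}
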